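# Sharp moment inequalities for Hotelling's statistic under orthant symmetry: Haagerup's theorem in every rank

Claude

*Autonomous unpublished manuscript*

> Let $P$ be an orthoprojector of rank $d$ and $\epsilon$ a vector of independent symmetric signs. For every $d\ge1$ and $p>0$ we find the best bounds, in terms of $d$ and $p$ alone, on $\mathbf E(\epsilon^TP\epsilon)^{p/2}$. The moment $\mathbf E\chi_d^p$ is the supremum for $p\ge2$ and the infimum for $p_d\le p\le2$. Below the critical exponent $p_d$, the extremal law of $\epsilon^TP\epsilon/2$ is binomial. The exponents $p_d$ decrease from Haagerup's value $1.847\ldots$, and $p_d\sim4d\,2^{-d}$. In particular, a random vertex of the cube has mean distance at least $\mathbf E\chi_d$ from every subspace of codimension $d$ if and only if $d\ge4$. The bounds carry over to Hotelling's statistic for orthant symmetric samples of any size, the lower bounds requiring full rank.

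## 1. Introduction

Let $T^2$ be Hotelling's statistic of a sample of size $n$ in $\mathbb R^d$, normalized as in Pinelis (1994), and put $R^2=T^2/(1+T^2)$. Eaton and Efron (1970) observed that under orthant symmetry the law of $nR^2$ is a mixture of laws of the forms
$$Q=\epsilon^TP\epsilon=|P\epsilon|^2 .$$
Here $P$ is an orthoprojector and $\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$ consists of independent symmetric signs. For $P$ of rank $d$ they compared the integer moments of $Q$ with those of $\chi_d^2$. Pinelis (1994) proved
$$\mathbf Ef(Q^{1/2})\le\mathbf Ef(\chi_d)\tag{1.1}$$
for all even $f$ with convex second derivative. He also showed that these are exactly the functions for which signs can be replaced by arbitrary symmetric variables of unit variance.

Apart from $u^2$, the power $|u|^p$, $p>0$, is in that class only for $p\ge3$. We ask what happens below 3. *For which powers is $\chi_d$ still extremal, and what replaces it when it is not?*

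For $d=1$ this is the problem of the best constants in Khinchine's inequality. Szarek (1976) solved it for $p=1$ and Haagerup (1981) for all $p$; see also Nazarov and Podkorytov (2000). The normal law is extremal for $p\ge1.847\ldots$, and $(\epsilon_1+\epsilon_2)/\sqrt2$ is extremal for smaller $p$. Recent refinements, such as Xie (2026), also concern $d=1$.

Averaging Haagerup's inequalities over directions gives the best constants for arbitrary vector coefficients. For projectors of large rank, however, these bounds lose a fixed factor. We know of no earlier sharp result for $d\ge2$ and $p<3$, other than Jensen's inequality.

Let $\tau_d\ge0$ be such that $\tau_d^2/2$ is binomial with parameters $d$ and $\frac12$. We prove that, for all $n$ and all $P$ of rank $d$,
$$\mathbf EQ^{p/2}\le\mathbf E\chi_d^p,\qquad p\ge2,\tag{1.2}$$
$$\mathbf EQ^{p/2}\ge\min(\mathbf E\chi_d^p,\ \mathbf E\tau_d^p),\qquad0<p\le2.\tag{1.3}$$
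Neither bound can be improved.

We start from Haagerup's Fourier representation and combine it with the Brascamp–Lieb inequality, as Ball (1989) did for sections of the cube. As in those papers, the resulting estimate is adequate only when the diagonal entries of $P$ are at most $\frac12$. Our main step removes this restriction without loss. From a nearly extremal projector with many large diagonal entries we construct two others, one of smaller and one of larger rank, and show that one of them would exceed the supremum.

Section 2 introduces the critical exponent. Section 3 derives (1.2) and (1.3) from two propositions, the first of which is proved in section 4. Section 5 returns to Hotelling's statistic. The remaining proofs are in section 6, Appendix.

## 2. Two competing laws and the critical exponent

Let $g$ be $N(0,1)$ and write $q=p/2$. Put $L_P(t)=\mathbf Ee^{-tQ}$ and
$$\Psi_c(t)=\mathbf E|\cos(\sqrt{2tc}\,g)|^{1/c}\quad(0<c\le1),\qquad\Psi_0(t)=(1+2t)^{-1/2}.$$
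The function $\Psi_c(t)$ is continuous in $(c,t)$, and $\Psi_c(t)=1-t+O(t^2)$ uniformly in $c$. Since $\Psi_{1/2}(t)=e^{-t}\cosh t$, the functions $\Psi_0^d$ and $\Psi_{1/2}^d$ are the Laplace transforms of $\chi_d^2$ and $\tau_d^2$.

Write $Q=|\sum\epsilon_iv_i|^2$, where $v_i\in\mathbb R^d$ and $\sum v_iv_i^T=I$, and put $c_i=|v_i|^2=P_{ii}$. Zero vectors may be omitted. Ball's form of the Brascamp–Lieb inequality states that
$$\int_{\mathbb R^d}\prod f_i(\langle x,v_i\rangle/|v_i|)^{c_i}\,dx\le\prod\Big(\int_{\mathbb R}f_i\Big)^{c_i},\qquad f_i\ge0 .$$
We have $L_P(t)=\mathbf E\prod\cos(\sqrt{2t}\langle G,v_i\rangle)$ for a standard normal vector $G$. Hence
$$L_P\le\prod_i\Psi_{c_i}^{c_i},\qquad\sum_ic_i=d.\tag{2.1}$$

If $X,Y\ge0$ have equal means and finite variances, and $q\in(0,2)\setminus\{1\}$, then
$$\int_0^\infty(\mathbf Ee^{-tX}-\mathbf Ee^{-tY})\,t^{-1-q}dt=\Gamma(-q)(\mathbf EX^q-\mathbf EY^q).\tag{2.2}$$
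The factor $\Gamma(-q)$ has the sign of $q-1$. For $0<q<2$ define
$$\Delta(c)=\Delta_{d,q}(c)=\int_0^\infty(\Psi_0^d-\Psi_c^d)\,t^{-1-q}dt.$$

**Proposition 2.1.** The equation $\mathbf E\chi_d^p=\mathbf E\tau_d^p$ has exactly one root $p_d$ in $(0,2)$, and $\Delta_{d,q}(\frac12)$ has the sign of $2q-p_d$. The sequence $p_d$ is strictly decreasing, and $p_d\sim4d\,2^{-d}$.

Proof. The derivative of $\log(\Psi_0/\Psi_{1/2})$ has the sign of $1+4t-e^{2t}$. So $\Psi_0-\Psi_{1/2}$ changes sign once, from $+$ to $-$, at some $t_*$. Therefore $t_*^q\Delta_{d,q}(\frac12)$ increases strictly in $q\in(0,2)$, from $-\infty$ to $\infty$. Call its zero $q_d$.

The ratio $(\Psi_0^{d+1}-\Psi_{1/2}^{d+1})/(\Psi_0^d-\Psi_{1/2}^d)$ is $(d+1)/d$ times the mean of $x$, with weight $x^{d-1}$, over the interval between $\Psi_0$ and $\Psi_{1/2}$. It thus decreases strictly in $t$, which gives $q_{d+1}<q_d$. By (2.2), $2q_1$ is Haagerup's root $1.847\ldots<2$. So $p_d=2q_d$ has the asserted properties, apart from the asymptotics.

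Taylor's expansion at 1 gives, uniformly in $0<q\le q_1$,
$$\mathbf E(\chi_d^2/d)^q=1-\frac{q(1-q)}{d}(1+o(1)),\qquad\mathbf E(\tau_d^2/d)^q=1-2^{-d}-\frac{q(1-q)}{2d}(1+o(1)).$$
Values in $(0,\frac12)$ contribute $o(q/d)$ here, since they have exponentially small probability and $|x^q-1|\le q|\log x|$ there. Equating the two expressions completes the proof. ∎

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $p_d$ (rounded) | 1.85 | 1.46 | 1.11 | 0.81 |

## 3. The extremal problem for moments

**Theorem 3.1.** Let $d\ge1$. Over all $n$ and all $n\times n$ orthoprojectors of rank $d$,
$$\sup\mathbf EQ^{p/2}=\mathbf E\chi_d^p\quad(p\ge2),\qquad\inf\mathbf EQ^{p/2}=\begin{cases}\mathbf E\chi_d^p,&p_d\le p\le2,\\ \mathbf E\tau_d^p,&0<p\le p_d.\end{cases}$$

The opposite extremum is $d^{p/2}$ in each case, by Jensen's inequality and the choice $P=I$. The theorem rests on two facts.

**Proposition 3.2.** For every orthoprojector $P$ of rank $d\ge1$ and every $q\in(0,2)$ there is $c\in[0,\frac12]$ such that
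$$\int_0^\infty(L_P-\Psi_c^d)\,t^{-1-q}dt\le0.$$

Proof. See section 4.

**Proposition 3.3.** If $d\ge2$, $0<q<2$ and $0\le c\le\frac12$, then $\Delta(c)\ge\min(0,\Delta(\frac12))$.

Proof. See Appendix.

Proof of theorem 3.1. The case $d=1$ is Haagerup's theorem. The bound is trivial for $p=2$ and follows from (1.1) for $p\ge3$. In the other cases, propositions 3.2 and 3.3 give
$$\int_0^\infty(\Psi_0^d-L_P)\,t^{-1-q}dt\ge\min(0,\Delta(\tfrac12)).$$
By (2.2) and proposition 2.1, this is the asserted bound.

For sharpness, let $P$ be block diagonal with $d$ blocks of size $m\times m$, all of whose entries equal $1/m$. For $m=2$, $Q$ is distributed as $\tau_d^2$. As $m\to\infty$, $Q$ tends to $\chi_d^2$ in distribution and in all moments. ∎

**Corollary 3.4.** The infimum of $\mathbf E\operatorname{dist}(\epsilon,E)$ over all $n$ and all subspaces $E\subset\mathbb R^n$ of codimension $d$ equals $\mathbf E\chi_d$ if $d\ge4$. For $d=1,2,3$ it is smaller, and equals respectively
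$$1/\sqrt2,\qquad(1+\sqrt2)/2,\qquad(6+3\sqrt2+\sqrt6)/8 .$$

Proof. We have $\mathbf E\tau_3=1.586\ldots<1.595\ldots=\mathbf E\chi_3$ and $\mathbf E\tau_4=1.892\ldots>1.879\ldots=\mathbf E\chi_4$. Thus $p_4<1<p_3$. ∎

## 4. Removal of large diagonal entries

By a *weight* we mean a bounded non-increasing function $\omega\ge0$ on $(0,\infty)$ with bounded support. Put $\ell=\log\cosh$. On finite real sums $G(x)=\sum\alpha_je^{\lambda_jx}$ consider the Hilbert norm given by
$$\|G\|^2=\sum_{i,j}\alpha_i\alpha_je^{\lambda_i\lambda_j}.$$
Note that $e^{-x^2/2}G(x)=\sum\alpha_je^{\lambda_j^2/2}e^{-(x-\lambda_j)^2/2}$. So the Schwarz inequality for the positive definite Gaussian kernel gives, for every finite measure $\nu$ on $\mathbb R^k$,
$$\int\prod_{i=1}^ke^{-x_i^2/2}G(x_i)\,\nu(dx)\le\|G\|^k\Big(\iint e^{-|x-x'|^2/2}\nu(dx)\nu(dx')\Big)^{1/2}.\tag{4.1}$$
For $\sigma>1$ and $z>0$ define
$$N_\sigma(z)=\inf\{\|G\|^2:\ G(x)\ge\cosh^\sigma(\sqrt z\,x/\sigma)\text{ for all real }x\}.$$
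This function is non-decreasing in $z$, and it is at least 1 because $G(0)\le\|G\|$.

**Lemma 4.1.** For $\sigma>1$, $\rho=2\sigma-1$ and every weight $\omega$,
$$\int_0^\infty[\log N_\sigma(z)-\rho\,\ell(z/\rho)]\,\omega(z)\,\frac{dz}z\le0.$$

Proof. See Appendix.

**Theorem 4.2.** Let $\omega$ be a weight and $dw=\omega(t)\,dt/t$. For every orthoprojector $P$ of rank $d\ge1$,
$$\int\log L_P\,dw\le d\max_{0\le c\le1/2}\int\log\Psi_c\,dw.$$

Proof. Denote the left side by $\mathcal G(P)$. Put
$$\psi(c)=\int\log\Psi_c\,dw,\qquad M_0=\max_{[0,1/2]}\psi,\qquad M=\sup_P\frac{\mathcal G(P)}{\operatorname{rank}P}\le0,$$
the supremum being over all sizes and all positive ranks. Suppose that $M=M_0+4\gamma$ with $\gamma>0$. Take any $P$, of any rank $d$, with $\mathcal G(P)\ge(M-\gamma)d$. The constants $\delta_0,\delta,\beta,\beta'$ below do not depend on $P$ or $d$.

*Step 1: selection of indices.* Choose $\delta_0\in(0,\frac12)$ so that $\psi\le M_0+\gamma$ on $[0,\frac12+\delta_0]$. By (2.1),
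$$(M_0+3\gamma)d\le\sum c_i\psi(c_i)\le(M_0+\gamma)d+|M_0|\cdot\#\{i:c_i>\tfrac12+\delta_0\}.$$
So $c_i>\frac12+\delta_0$ for at least $2\beta d$ indices, where $\beta=\gamma/|M_0|$.

Let $\mathbf E_t$ denote expectation with density $e^{-tQ}/L_P(t)$. Convexity of $\log L_P$ gives $\mathbf E_tQ\le d$. Put
$$\Omega=\int\omega(t)\,dt,\qquad e_i=\int\mathbf E_t(P\epsilon)_i^2\,\omega(t)\,dt.$$
Then $\sum e_i\le\Omega d$. Hence at least $\beta d$ of the above indices also satisfy $e_i\le\Omega/\beta$.

Fix $\delta\in(0,\delta_0)$ with $\sqrt\delta\,(8/\beta+20)\Omega\le\gamma$. For some $c\in(\frac12,1)$, at least $\beta\delta d$ of the remaining indices have $c_i\in[c+\delta,c+2\delta]$.

By Bourgain and Tzafriri (1987), every $m\times m$ matrix with zero diagonal and norm at most 1 has a principal submatrix of norm at most $\delta$ and size at least $\kappa(\delta)m$, where $\kappa(\delta)>0$. Apply this to the off-diagonal part of $P$ on our indices. We obtain a set $K$ of $k\ge\beta'd$ indices, $\beta'>0$, such that the block $A=P_{KK}$ satisfies
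$$cI\le A\le(c+3\delta)I,\qquad\text{and}\qquad e_i\le\Omega/\beta\quad(i\in K).$$

*Step 2: orthogonalization.* Rotate $\mathbb R^d$ so that
$$\sum\epsilon_iv_i=(S,W)\in\mathbb R^k\times\mathbb R^{d-k},\qquad S=A^{1/2}\epsilon_K+V,$$
where $V$ and $W$ are linear in the signs outside $K$. They are uncorrelated, with covariances $I-A$ and $I$. Moreover $(P\epsilon)_K=A^{1/2}S$, so $|S|^2\le2|(P\epsilon)_K|^2$.

Take a vector $\epsilon^*$ of $k$ new signs, and put
$$Y=(1-c)^{-1/2}\big(V+(A-cI)^{1/2}\epsilon^*\big),\qquad\tilde S=\sqrt c\,\epsilon_K+\sqrt{1-c}\,Y.$$
Then $(Y,W)$ has identity covariance and is independent of $\epsilon_K$. Also $|\tilde S-S|\le4\sqrt{\delta k}$, whence
$$|\tilde S|^2-|S|^2\le\sqrt\delta\,(4|S|^2+20k).$$
Let $\tilde L(t)=\mathbf Ee^{-t|\tilde S|^2-t|W|^2}$. Jensen's inequality gives
$$\log\tilde L-\log L_P\ge-t\sqrt\delta\;\mathbf E_t\big(8|(P\epsilon)_K|^2+20k\big).$$
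By the choice of $\delta$,
$$\mathcal G(P)\le\int\log\tilde L\,dw+\gamma k.\tag{4.2}$$

*Step 3: two new projectors.* Let $(Y',W')$ be an independent copy of $(Y,W)$. The vectors
$$W\qquad\text{and}\qquad\big(W,\ W',\ (Y-Y')/\sqrt2\big)$$
are linear in independent signs and have identity covariance. Their squared norms are therefore the forms of orthoprojectors $P'$ and $P''$, of ranks $d-k$ and $2d-k$. If $k=d$, then $L_{P'}=1$.

Put $\sigma=1/(2(1-c))$, $\rho=2\sigma-1$ and $z=\rho t$. Averaging over $\epsilon_K$ gives $\tilde L=\mathbf Ee^{-t|W|^2}\prod_if(\sqrt t\,Y_i)$, where
$$f(x)=e^{-tc-(1-c)x^2}\cosh\big(2\sqrt{tc(1-c)}\,x\big),\qquad f(x)^\sigma=e^{-z/2}e^{-x^2/2}\cosh^\sigma(\sqrt z\,x/\sigma).$$
Apply Hölder's inequality with exponent $\sigma$, and then (4.1), to the law of $\sqrt t\,Y$ weighted by $e^{-t|W|^2}$. This yields
$$\tilde L\le L_{P'}^{\,2c-1}\Big[\big(e^{-z}N_\sigma(z)\big)^kL_{P''}\Big]^{1-c}.$$
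Now $e^{-z}\cosh^\rho t=\Psi_{1/2}(t)^\rho$ and $\rho(1-c)=c$. So lemma 4.1 implies
$$\int\log\tilde L\,dw\le ck\,\psi(\tfrac12)+M\big[(2c-1)(d-k)+(1-c)(2d-k)\big]\le ckM_0+(d-ck)M\le Md-2\gamma k.$$
By (4.2), $\mathcal G(P)/d\le M-\gamma\beta'$. This holds for every $P$ with $\mathcal G(P)/d\ge M-\gamma$, contrary to the definition of $M$. ∎

Proof of proposition 3.2. Let $\omega_m(t)=\min(m,t^{-q})$ for $t\le m$ and $\omega_m(t)=0$ otherwise. Apply theorem 4.2 to the weight $L_P\omega_m$. Since $x-y\le x\log(x/y)$, there is $c(m)\in[0,\frac12]$ with
$$\int(L_P-\Psi_{c(m)}^d)\,\omega_m\frac{dt}t\le\int\log\frac{L_P}{\Psi_{c(m)}^d}\;L_P\,\omega_m\frac{dt}t\le0.$$
Let $m\to\infty$ along a subsequence on which $c(m)$ converges. Dominated convergence applies, because $L_P-\Psi_c^d=O(\min(t^2,1))$ uniformly in $c$. ∎

## 5. Moments of Hotelling's statistic under orthant symmetry

Let $X$ be the $n\times d$ matrix with rows $X_1,\dots,X_n$. Orthant symmetry means that multiplying the rows by independent symmetric signs, independent of $X$, does not change the law of $X$. In that case $nR^2$ is distributed as $\epsilon^TP\epsilon$, where $P$ projects onto the column space of $X$ and is independent of $\epsilon$ (Pinelis (1994), section 3 of the arXiv version).

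**Theorem 5.1.** For every orthant symmetric sample,
$$\mathbf E(n^{1/2}R)^p\le\mathbf E\chi_d^p,\qquad p\ge2.$$
If in addition $\operatorname{rank}X=d$ with probability 1, then
$$\mathbf E(n^{1/2}R)^p\ge\begin{cases}\mathbf E\chi_d^p,&p_d\le p\le2,\\ \mathbf E\tau_d^p,&0<p\le p_d.\end{cases}$$
These are the best bounds that do not depend on $n$.

Proof. Condition on $P$ and use theorem 3.1. For the upper bound, note that $\mathbf E\chi_r^p$ increases in $r$. For sharpness, list each basis vector of $\mathbb R^d$ exactly $m$ times and attach independent signs. This produces the block projectors of section 3. ∎

## 6. Appendix

### Proof of lemma 4.1

Put $\varphi(z)=\log N_\sigma(z)-\rho\,\ell(z/\rho)$. For $u>0$ write
$$C=\cosh u,\qquad a=u\tanh u,\qquad b=u^2/C^2,\qquad D=a-\ell(u).$$
Then $uD'=b$ and $ua'=a+b$. With $y=\tanh^2u$,
$$D=\sum_{j\ge1}\frac{y^j}{2j(2j-1)}\le\sum_{j\ge1}\frac{y^j}{j2^j}=-\log(1-y/2)\le\log2.\tag{6.1}$$
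Indeed, the two series agree at $y=1$, and the second has the larger or equal coefficient exactly when $j\le3$.

**The case $\sigma\ge2$.** We show that $\varphi\le0$. For an integer $m$ put $G_m(x)=\cosh^m(\sqrt z\,x/m)$. Then
$$\|G_m\|^2=\mathbf E\exp\Big(zm^{-2}\sum_{i,j\le m}\epsilon_i\epsilon_j'\Big)\le\mathbf E\exp\Big(\sum_{i,j\le m}z_{ij}\epsilon_i\epsilon'_j\Big)$$
whenever $\sum z_{ij}=z$. This follows from convexity on averaging over permutations of rows and columns. Regard the $z_{ij}$ as edge weights on the complete bipartite graph $K_{m,m}$.

Write $\sigma=m+\lambda$ with $m\ge2$ and $0\le\lambda<1$. Put $u=z/(2m-1)$ and $h(r)=r\ell(z/r)$. The function $h$ is convex, and $h'(2m-1)=-D$. A spanning tree with weights $u$ gives $\log\|G_m\|^2\le h(2m-1)$.

For $G_{m+1}$, take a copy of $K_{3,3}$ with weights $u/3$ and attach $2m-4$ pendant edges with weights $u$. The triple angle formula gives $\cosh^3(u/3)\le(2+C)/3$. Thus, by (6.1),
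$$\|G_{m+1}\|^2\le C^{2m-4}\,\frac{C^3+3\cosh^3(u/3)}4\le C^{2m-1}\frac{1+C^{-2}+2C^{-3}}4\le C^{2m-1}\Big(\frac{1+C^{-2}}2\Big)^2\le C^{2m-1}e^{-2D}.$$
Convexity of $r\mapsto r\ell(x/r)$ shows that $\cosh^\sigma(\sqrt z\,x/\sigma)\le G_m^{1-\lambda}G_{m+1}^\lambda$. This product is at most
$$\|G_m\|^{1-\lambda}\|G_{m+1}\|^\lambda\Big[(1-\lambda)\frac{G_m}{\|G_m\|}+\lambda\frac{G_{m+1}}{\|G_{m+1}\|}\Big].$$
Hence $\log N_\sigma(z)\le h(2m-1)+2\lambda h'(2m-1)\le h(\rho)$, as claimed.

**The case $1<\sigma<2$.** Put $\eta=\sigma-1$ and $F_s(x)=\cosh^s(x/s)-1$. We first show that
$$N_\sigma(z)\le1+F_\sigma(\sqrt{zv})^2/F_1(v)\quad\text{for some }v\text{ with}\quad1\le\frac vz\le1+\frac{\eta(1-\eta)}{\sigma^2}\le\frac98.\tag{6.2}$$

Let $f_1(u)=\cosh^\sigma u-1$ and $f_2(u)=\cosh\lambda u-1$. Differentiation gives
$$(f_1''f_2'-f_1'f_2'')'=f_1'f_2'\,\big[\sigma^2-\lambda^2+\eta(1-\eta)C^{-2}\big].$$
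The bracket changes sign at most once, from $+$ to $-$. Integration from 0 preserves this property. It therefore passes to $(f_1'/f_2')'$, and then to
$$(f_1/f_2)'=\frac{f_2'}{f_2^2}\int_0^uf_2\,(f_1'/f_2')'.$$
So any critical point of $f_1/f_2$ on $(0,\infty)$ is a global maximum.

The same argument shows that $(f_1/f_2)'$ is positive everywhere for $\lambda=\sigma$, and negative everywhere for $\lambda^2=\sigma^2+\eta(1-\eta)$. For some intermediate $\lambda$ it vanishes at $u=z\lambda/\sigma^2$. Put $v=z\lambda^2/\sigma^2$. Then
$$G(x)=1+\frac{F_\sigma(\sqrt{zv})}{F_1(v)}\,F_1(\sqrt v\,x)$$
majorizes $\cosh^\sigma(\sqrt z\,x/\sigma)$, and computing $\|G\|^2$ gives (6.2).

Next put $\zeta=(2\eta)^{-1}\log(v/z)$, and for $1\le s\le\rho$ let
$$u=u(s)=ve^{-\zeta(s-1)}/s,\qquad x=s\zeta,\qquad\Theta(s)=\log(C^s-1).$$
By (6.2) and $\rho\le\sigma^2$, we have $z/s\le u\le9z/(8s)$ and $0\le x\le\frac12$. Also
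$$\varphi(z)\le\log\frac{1+e^{-J}F_\rho(z)}{1+F_\rho(z)},\qquad J=\Theta(1)+\Theta(\rho)-2\Theta(\sigma)=\int_1^\rho(\eta-|s-\sigma|)\,\Theta''(s)\,ds.\tag{6.3}$$
Since $u'=-u(1+x)/s$, the first two derivatives of $s\ell(u)$ are $-(D+ax)$ and $[ax^2+b(1+x)^2]/s$. Consequently
$$s(1-C^{-s})\,\Theta''=ax^2+b(1+x)^2-\frac{(D+ax)^2}{\Phi},\qquad\Phi=\frac{C^s-1}s\ge C-1.\tag{6.4}$$
We need three estimates.

*(i) If $u\le3.7$, then $\Theta''\ge0$.* We have $D+ax=\ell x+D(1+x)$. By the Schwarz inequality it suffices to show that
$$\frac{\ell^2}{a(C-1)}+\frac{D^2}{b(C-1)}\le1.\tag{6.5}$$
From $\ell\le u\tanh(u/2)$ and $\ell\le(C-1)/\sqrt C$, the first term is at most $\sqrt C/(C+1)$. This bound decreases in $u$ and is at most $\frac12$.

With $r=u/2$, the derivative of $u\sinh r/C-D$ in $u$ is
$$uC^{-2}\big[\cosh r-1-\tfrac12C(\cosh r-r^{-1}\sinh r)\big].$$
It changes sign once, from $+$ to $-$, because $(\cosh r-1)/(\cosh r-r^{-1}\sinh r)$ decreases from $\frac32$; compare the Taylor coefficients. At $u=2.4$ we have $u\sinh r/C>0.651$ and $D<0.646$. Hence $D\le u\sinh r/C$ on $(0,2.4]$. There the second term in (6.5) is at most $\frac12$ as well.

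For $u\ge2.4$, (6.1) bounds the second term by the convex function $0.481(C+1.22)/u^2$. Evaluation at the endpoints gives the following bounds, which prove (6.5).

| range of $u$ | $[2.4,3]$ | $[3,3.5]$ | $[3.5,3.7]$ |
|---|---|---|---|
| first term | 0.360 | 0.287 | 0.232 |
| second term | 0.604 | 0.699 | 0.754 |

*(ii) If $u\le1$, then $\Theta''\ge(1-1.8u^2)/s^2$.* Concavity of $\tanh$ gives $D\le a/2$. Also $a^2/(C-1)=b(C+1)$, $a/b\ge1+\frac23u^2$ and $C\le1+0.55u^2$. So the right side of (6.4) is at least
$$b\Big[\tfrac12+u^2\big(\tfrac23x^2-0.55(x+\tfrac12)^2\big)\Big]\ge b\,(\tfrac12-0.4u^2).$$
It remains to use $1-C^{-s}\le su^2/2$ and $C^{-2}\ge1-u^2$.

*(iii) If $u\ge3.7$, then $\Theta''\ge-1.34\,e^{-u}s^{-3}$.* Here $C\ge e^3$, so $\Phi\ge(C-1)C^{s-1}/s\ge(C-1)s^2$. Minimization over all real $x$ gives
$$ax^2-\frac{(D+ax)^2}\Phi\ge-\frac{D^2}{\Phi-a}\ge-\frac{0.481}{s^2(C-1-u)}.$$
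Finally, $(C-1-u)(1-C^{-1})\ge C-2-u\ge0.359\,e^u$.

We now integrate in $z$. By (i), $\varphi\le0$ on $(0,3]$. For $z\le z_0=2.3^{-1/2}$, (ii) gives $J\ge(1-2.3z^2)\log(\sigma^2/\rho)$. Since $\rho/\sigma^2=1-\eta^2/\sigma^2$, it follows that
$$1-e^{-J}\ge(1-2.3z^2)\,\eta^2/\sigma^2 .$$
Moreover $F_\rho(z)\ge z^2/(2\rho)$, so $F_\rho/(1+F_\rho)\ge z^2/(2.44\rho)$ in this range. By (6.3),
$$\int_0^{z_0}\varphi\,\frac{dz}z\le-\frac{\eta^2}{9.2\cdot2.44\,\sigma^2\rho}\le-0.022\,\frac{\eta^2}{\sigma\rho}.$$

On the other hand, $\varphi\le\max(-J,0)$, and $\int_1^\rho(\eta-|s-\sigma|)s^{-3}ds=\eta^2/(\sigma\rho)$. Using (i), (iii) and $z/s\le u\le9z/(8s)$, we get
$$\int_{z_0}^\infty\max(\varphi,0)\,\frac{dz}z\le1.34\,e^{-3.7}\Big(\log\frac98+\frac1{3.7}\Big)\frac{\eta^2}{\sigma\rho}\le0.013\,\frac{\eta^2}{\sigma\rho}.$$
As $\omega$ is non-increasing, $\int\varphi\,\omega\,dz/z\le\omega(z_0)(0.013-0.022)\eta^2/(\sigma\rho)\le0$. ∎

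### Two auxiliary lemmas

For $0<w<\pi^2/4$ put $H(w)=-2\log\cos\sqrt w-w$.

**Lemma 6.1.** We have $wH'-H\le\frac43(e^H-1)$ and $1-e^{-H}\le w^2/4$.

Proof. Put $\xi=4w/\pi^2$. The product formula for the cosine gives
$$H=\sum_{k\ge2}\frac{2\lambda_k}k\xi^k,\qquad\lambda_k=\sum_{j\text{ odd}}j^{-2k}.$$
Write $e^H=\sum\beta_k\xi^k$. Then $\beta_0=1$, $\beta_1=0$ and $k\beta_k=2\sum_{j=2}^k\lambda_j\beta_{k-j}$. To five decimals, $\beta_2,\dots,\beta_5$ are $1.01468$, $0.66763$, $1.01486$, $1.07744$.

The sums $s_k=\beta_0+\dots+\beta_{k-2}$ satisfy $\beta_k\ge2s_k/k$. The inequality $s_k\ge0.068\,k(k+3)$ holds for $k=6,7$, and then for all larger $k$ by induction. Thus $\beta_k\ge0.136(k+3)$ for $k\ge6$.

The coefficient of $\xi^k$ in $\frac43(e^H-1)-(wH'-H)$ is $\frac43\beta_k-2\lambda_k(1-1/k)$. So this function is at least $\xi^2(f_1+f_2)$, where now
$$f_1=0.338-0.446\xi-0.148\xi^2-0.164\xi^3-0.035\xi^4,\qquad f_2=\frac{0.099\,\xi^5}{1-\xi}+\frac{0.145\,\xi^6}{(1-\xi)^2}.$$
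The function $f_1$ is decreasing and concave, with $f_1(0.56)>0$ and $f_1(1)=-0.455$. Hence $f_1>0$ on $[0,0.56]$ and $f_1\ge-1.1(\xi-0.56)$ on $[0.56,1]$. The function $f_2$ is nonnegative and convex, with $f_2(0.62)>0.08$ and $1.1<f_2'(0.62)<1.2$. Hence $f_2\ge1.1(\xi-0.56)$ on $[0.56,1)$. This proves the first inequality.

For the second, put $y=\sqrt w$. Taylor's expansions give
$$\cos y\le e^{-w/2-w^2/12-w^3/45},\qquad3(\sin y-y\cos y)/y^3\le1-w/10+w^2/280\le e^{-w/10}.$$
Therefore
$$(1-e^{-H})'=e^w\cos y\,\frac{\sin y-y\cos y}y\le\frac w3\,e^{0.4w-w^2/12-w^3/45}\le\frac w3\,e^{0.3375}<\frac w2,$$
the exponent being largest at $w=\frac32$. ∎

On the cube $\mathcal K=(-\frac\pi2,\frac\pi2)^d$ define
$$U(x)=-\sum_{j=1}^d\log\cos x_j,\qquad Z(x)=\sum_{k\in\mathbb Z^d\setminus\{0\}}|x+\pi k|^{-d-2q}.$$
Put $\kappa_2=\frac23$, $\kappa_3=\frac56$, $\kappa_4=1$, $\kappa_5=\kappa_6=\frac76$, and $\kappa_d=\frac43$ for $d\ge7$.

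**Lemma 6.2.** For $d\ge2$ and $q>0$, the function $s^{\kappa_d}\int_{\mathcal K}e^{-sU}Z\,dx$ is non-increasing in $s\ge2$.

Proof. Let $\bar U$ be the mean of $U$ under the density proportional to $e^{-sU}Z$. We must show that $\kappa:=s\bar U\ge\kappa_d$.

The function $y=e^{-U}=\prod\cos x_j$ satisfies
$$\nabla^2y=-d\cdot y,\qquad|\nabla y|^2=y^2\sum\tan^2x_j\le1-y^2.$$
Define $\phi$ on $[0,1]$ by $\phi(0)=0$ and
$$\phi'(y)=\frac{-y^{s+1}\log y}{1-y^2}=y^s\,\frac U{2\sinh U}.$$
This $\phi$ is nonnegative, convex and twice continuously differentiable. So
$$\nabla^2[\phi(y)]\le(1-y^2)\phi''-d\cdot y\,\phi'=e^{-sU}\Big[(s+1)U-1-\frac{(d-2)U}{e^{2U}-1}\Big].$$
The function $Z$ is smooth and subharmonic on the closed cube, while $\phi(y)$ and its gradient vanish on the boundary. Green's formula gives
$$\int Z\,\nabla^2[\phi(y)]=\int\phi(y)\,\nabla^2Z\ge0 .$$
Since $U/(e^{2U}-1)$ is convex and decreasing, Jensen's inequality and $s\ge2$ now yield
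$$3\kappa\ge2+(d-2)\frac\kappa{e^\kappa-1}.$$
The left side increases in $\kappa$ and the right side does not. At $\kappa=\kappa_d$ the right side is at least as large as the left. Hence $\kappa\ge\kappa_d$. ∎

### Proof of proposition 3.3

We may assume $c>0$. Let $\Psi_c^\circ$ be the part of the expectation defining $\Psi_c$ that comes from the event $|\sqrt{2tc}\,g|<\pi/2$. Write $\Delta(c)=I_1(c)-I_2(c)$, where
$$I_1(c)=\int_0^\infty\big(\Psi_0^d-(\Psi_c^\circ)^d\big)t^{-1-q}dt,\qquad I_2(c)=\int_0^\infty\big(\Psi_c^d-(\Psi_c^\circ)^d\big)t^{-1-q}dt.$$
Both integrals are nonnegative. Put $A=I_1(\frac12)$, $B=I_2(\frac12)$ and $r=2c\le1$.

Set $H=\infty$ on $[\pi^2/4,\infty)$. Then
$$\Psi_0-\Psi_c^\circ=\mathbf E\,e^{-tg^2}\big(1-e^{-H(rtg^2)/r}\big).\tag{6.6}$$
Where $H$ is finite, the derivative of the logarithm of the last factor with respect to $\log r$ equals
$$\frac{wH'-H}{r(e^{H/r}-1)}\le\frac{wH'-H}{e^H-1}\le\frac43,\qquad w=rtg^2,$$
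by lemma 6.1. Elsewhere the factor is constant. Hence $\Psi_c^\circ\le(1-r^{4/3})\Psi_0+r^{4/3}\Psi_{1/2}^\circ$. Convexity of the $d$th power gives $I_1(c)\ge r^{4/3}A$.

In $I_2(c)$, write the $d$th powers as Gaussian integrals over $\mathbb R^d$ and integrate in $t$ first. By periodicity of $|\cos|$,
$$I_2(c)=\mathrm{const}(d,q)\;c^q\int_{\mathcal K}e^{-U/c}Z\,dx.$$
So lemma 6.2 gives $I_2(c)\le r^{\kappa_d+q}B$, and
$$\Delta(c)\ge r^{4/3}A-r^{\kappa_d+q}B.\tag{6.7}$$

Put $q_*=\frac43-\kappa_d$. If $q\ge q_*$, the right side of (6.7) is at least $r^{4/3}\Delta(\frac12)$, and we are done. This covers all $d\ge7$.

It remains to consider $2\le d\le6$ and $q<q_*$. It suffices to prove $\frac43A\le(\kappa_d+q)B$, for then the right side of (6.7) is non-increasing in $r\in(0,1]$. Equivalently, we need
$$(q_*-q)A\le(\kappa_d+q)(B-A).\tag{6.8}$$

By (6.6) and lemma 6.1, $\Psi_0-\Psi_{1/2}^\circ\le\frac34t^2(1+2t)^{-5/2}$. Thus
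$$A\le\frac{3d}4\int_0^\infty\frac{t^{1-q}\,dt}{(1+2t)^{2+d/2}}=\frac{3\,\Gamma(2-q)}{4(d+2)}\,\mathbf E\chi_d^{2q}.$$
Put $\mathcal R(q)=\mathbf E\tau_d^{2q}/\mathbf E\chi_d^{2q}$. By (2.2),
$$B-A=q^{-1}\Gamma(1-q)\,(1-\mathcal R(q))\,\mathbf E\chi_d^{2q}.$$
Also $q(1-q)/(\kappa_d+q)\le(\sqrt{\kappa_d+1}-\sqrt{\kappa_d})^2$. Therefore (6.8) follows from
$$1-\mathcal R(q)\ge\nu_d\,(q_*-q),\qquad\nu_d=\frac{3(\sqrt{\kappa_d+1}-\sqrt{\kappa_d})^2}{4(d+2)}.\tag{6.9}$$

Moments are log-convex in their order. So on $(0,q_*]$,
$$(\log\mathcal R)'\ge\mu_d:=\mathbf E\big[\log(\tau_d^2/2)\,\big|\,\tau_d>0\big]-\frac{\Gamma'}{\Gamma}\Big(\frac d2+q_*\Big).$$
Direct evaluation gives the following values.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $q_*$ | 2/3 | 1/2 | 1/3 | 1/6 | 1/6 |
| $\mathcal R(q_*)$ | 0.9935 | 0.9942 | 0.9930 | 0.9896 | 0.9988 |
| $\mu_d$ | 0.0493 | 0.0312 | 0.0447 | 0.0717 | 0.0390 |
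| $\nu_d$ | 0.0422 | 0.0292 | 0.0214 | 0.0165 | 0.0144 |

In every column $\mathcal R(q_*)<1$, $\mu_dq_*<0.04$ and $0.98\mu_d>\nu_d$. Consequently
$$1-\mathcal R(q)\ge1-e^{-\mu_d(q_*-q)}\ge0.98\,\mu_d(q_*-q)\ge\nu_d(q_*-q),$$
which is (6.9). ∎
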